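# The exact data rate limit for scalar systems with uncertain state and input coefficients over a lossy channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar plant whose state and input coefficients vary arbitrarily in known intervals that exclude zero. It is controlled through a channel with $N$ symbols, Markovian packet losses, and acknowledgments. We give a closed-form necessary and sufficient condition for the worst-case output to be stabilizable in mean square. The condition holds for every $N\ge 2$ and over all causal encoders and controllers. The earlier bound of Okano and Ishii was derived for a single symmetric quantizer with variable scale, and was shown to be sufficient for even $N$. We prove that their quantizers attain the unrestricted limit, except when $N$ is even and the input coefficient has the larger relative uncertainty. In that case the limit lies strictly beyond their bound, and it is attained by switching between a symmetric and an asymmetric quantizer. We also obtain the exact finite-horizon minimax output for every prescribed sequence of data rates when the initial interval is symmetric.

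## 1 Introduction

This paper determines how many symbols a lossy channel must carry in order to stabilize a scalar linear plant whose coefficients are not known exactly. For a known plant and a reliable channel the answer is classical. The data rate must exceed the logarithm of the product of the magnitudes of the unstable poles, whichever causal encoder and controller are used [1, 2]. Markovian packet losses and Markovian rates are treated in [3] and [4], and the exact alphabet size under unbounded additive noise is given in [5].

Less is known about uncertain plants. Sufficient rates appear in [6] for norm bounded uncertainty and in [7] for scalar stochastic models. Rate bounds for a random state coefficient are derived in [8]. The control capacity of [9] describes the limitation caused by an uncertain actuator when the state is observed perfectly. For set-valued dynamics, the rate needed to keep a given set invariant is studied in [10].

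The closest work is that of Okano and Ishii [11, 12, 13], who introduced nonuniform quantizers for plants with interval coefficients. In [13] both the state and the input coefficients are uncertain, and packets are lost according to a Markov chain. The main theorem of that paper concerns scalar plants. It gives a bound on the data rate, which is sufficient when the number $N$ of symbols is even. The encoder there is one symmetric interval quantizer with a variable scale, and the controller has a prescribed form. Remark 3 of [13] points out that these restrictions carry some conservatism.

We remove the restrictions and solve the scalar problem for every $N$. The outcome depends on which coefficient has the larger relative uncertainty. If it is the state coefficient, if the two are equal, or if $N$ is odd, then no causal scheme has a better stability threshold than the quantizers of [13]. In the remaining case a scheme with two modes does strictly better, and no causal scheme improves on it. For example, some plants for which the bound of [13] excludes a one-bit channel can be stabilized with one bit.

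The converse is the harder part. The volume argument used for known plants is no longer tight, since the growth of a set depends on its position. Moreover, a general encoder may use disconnected or overlapping cells, and a general controller may leave the state off center to reduce the actuator error. We therefore measure a set by its two extreme points and the total length of its gaps. For suitable weights, this measure obeys a sharp inequality under arbitrary finite covers.

Section 2 states the problem. Section 3 contains the main theorem and its proof. Time-varying data rates are treated in Section 4, and Section 5 concludes.

*Notations:* Logarithms are to base 2, $\mu$ is Lebesgue measure, and $\rho(\cdot)$ is the spectral radius. Sums and products of sets are taken elementwise. For a bounded $S\subset\mathbb R$, we write $\|S\|:=\sup_{y\in S}|y|$. Pairs $(x,z)$ are column vectors.

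## 2 Problem setup

The plant is
$$
y_{k+1}=a_ky_k+b_ku_k,\qquad a_k\in\mathcal A:=[a^*-\epsilon,a^*+\epsilon],\quad b_k\in\mathcal B:=[b^*-\delta,b^*+\delta], \tag{1}
$$
where $\epsilon,\delta\ge0$ and the coefficients may change arbitrarily with $k$. The initial value lies in a known compact interval $Y_0$ of positive length. We assume
$$
|a^*|>\epsilon,\qquad |b^*|>\delta,\qquad \bar a:=|a^*|+\epsilon>1. \tag{2}
$$
This is weaker than the assumptions of [13], which include $|a^*|-\epsilon>1$.

At time $k$ the encoder sends $s_k\in\{1,\dots,N\}$, so the data rate is $R=\log N$. The controller receives $\gamma_ks_k$, where $\gamma_k=1$ means delivery and $\gamma_k=0$ means loss. The process $\{\gamma_k\}$ is a Markov chain with $\gamma_0=1$ and
$$
\operatorname{Prob}(\gamma_{k+1}=0\mid\gamma_k=1)=p,\qquad \operatorname{Prob}(\gamma_{k+1}=1\mid\gamma_k=0)=q,
$$
where $p,q\in(0,1)$. The encoder learns $\gamma_k$ by acknowledgment before time $k+1$.

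A *causal scheme* is any family of maps
$$
s_k=E_k\big(y_0^k,\,a_0^{k-1},\,b_0^{k-1},\,\gamma_0^{k-1}\big),\qquad u_k=U_k(\gamma_0s_0,\dots,\gamma_ks_k), \tag{3}
$$
where $y_0^k:=(y_0,\dots,y_k)$ and similarly for the other sequences. No regularity of these maps is required. Given a scheme and a loss sequence, let $\bar y_k$ be the supremum of $|y_k|$ over all $y_0\in Y_0$ and all admissible coefficients. It is a finite number that depends only on $\gamma_0^{k-1}$.

**Definition 1.** The system is *stabilizable* if some causal scheme achieves $\mathrm E[\bar y_k^2]\to0$ as $k\to\infty$.

**Remark 2.** The worst case is taken inside the expectation. This follows [13], where the necessity proof maximizes over the quantization cell at each reception. Our converse does not address the weaker requirement that $\mathrm E[y_k^2]\to0$ for each coefficient sequence fixed independently of the channel. Nor does it address unknown constant coefficients. The scheme that we construct does not use the past coefficients allowed in (3).

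## 3 Fixed data rate case

The result is expressed through the following constants, of which $r_a,r_b,\nu$ are those of [13]:
$$
r_a:=\frac{|a^*|-\epsilon}{|a^*|+\epsilon},\quad r_b:=\frac{|b^*|-\delta}{|b^*|+\delta},\quad r:=r_ar_b,\quad \nu:=\sqrt{1+\frac{p(\bar a^2-1)}{1-(1-q)\bar a^2}}. \tag{4}
$$
Here $\nu$ is used only when $(1-q)\bar a^2<1$. We have $r_a,r_b\in(0,1]$, and $r_a>r_b$ is equivalent to $\delta/|b^*|>\epsilon/|a^*|$. Put
$$
g_m:=\sum_{j=0}^{m-1}r^j,\quad c_m:=g_m+r_bg_{m-1},\quad \lambda^\circ_{2m}:=(1+r_b)g_m,\quad \lambda^\circ_{2m+1}:=(1+r_b)g_m+r^m, \tag{5}
$$
with $g_0=0$. Finally, define
$$
\lambda_N:=\begin{cases}\dfrac{c_m+\sqrt{c_m^2+4r_b(1+r_a)r^{m-1}g_m}}{2}&\text{if }N=2m\text{ and }r_a>r_b,\\[2mm] \lambda_N^\circ&\text{otherwise.}\end{cases} \tag{6}
$$

**Theorem 3.** *Consider the plant (1) under (2), and let $N\ge2$. The system is stabilizable if and only if*
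$$
(1-q)\bar a^2<1\qquad\text{and}\qquad \lambda_N>\bar a\nu. \tag{7}
$$
*Moreover, let $n_k:=\gamma_0+\dots+\gamma_{k-1}$. For all $k$ and all loss sequences, every causal scheme satisfies*
$$
\bar y_k\ge\tfrac12\,\mu(Y_0)\,\bar a^k\lambda_N^{-n_k}. \tag{8}
$$
*One scheme, which uses at most two interval quantizers up to scaling and reflection, satisfies for all $k$ and all loss sequences*
$$
\bar y_k\le2\,\|Y_0\|\,\bar a^k\lambda_N^{-n_k}. \tag{9}
$$

Thus $\lambda_N$ is the exact asymptotic contraction per delivered packet. For a known plant $\lambda_N=N$, and (7) becomes the condition of [3]. The symmetric quantizers of [13] achieve the contraction $\lambda_N^\circ$. Lemma 5 below shows that $\lambda_N^\circ\le\lambda_N<\lambda_{N+1}^\circ$. Hence $\lambda_N$ increases with $N$, and those quantizers never need more than one symbol beyond the true minimum.

To compare (7) with the bound in [13], suppose that $r<1$ and let $\Delta:=\epsilon+\delta|a^*|/|b^*|$. As $N\to\infty$, we have $\lambda_N\to(1+r_b)/(1-r)=\bar a/\Delta$. So (7) requires $\Delta\nu<1$, as found there. The rate bound of [13, Theorem 4] is
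$$
R>R_{\rm nec}:=\log\frac{2\log(1-\Delta\nu)}{\log r},\quad\text{or equivalently}\quad \tilde\lambda_N:=(1+r_b)\frac{1-r^{N/2}}{1-r}>\bar a\nu. \tag{10}
$$
Direct calculation gives $\tilde\lambda_{2m}=\lambda^\circ_{2m}$ and $\lambda_{2m+1}-\tilde\lambda_{2m+1}=r^m(\sqrt r-r_b)/(1+\sqrt r)$. The two conditions are therefore related as follows.

| Relative uncertainties | $N$ even | $N$ odd |
|---|---|---|
| $r_a<r_b$ (state coefficient more uncertain) | $\lambda_N=\tilde\lambda_N$ | $\lambda_N<\tilde\lambda_N$ |
| $r_a=r_b$ | $\lambda_N=\tilde\lambda_N$ | $\lambda_N=\tilde\lambda_N$ |
| $r_a>r_b$ (input coefficient more uncertain) | $\lambda_N>\tilde\lambda_N$ | $\lambda_N>\tilde\lambda_N$ |

In the first two rows, (10) remains necessary over all causal schemes. In the last row, stabilization can be possible although (10) fails.

As an example, take $a^*=3/2$, $\epsilon=0$, $b^*=1$, $\delta=1/3$, $p=0.05$, and $q=0.9$. Then $\bar a\nu\approx1.559$ and $R_{\rm nec}\approx1.08$. The theorem of [13] rules out one bit within its class of schemes and guarantees stabilization with two bits. However, $\lambda_2=(1+\sqrt5)/2\approx1.618$, so one bit is enough.

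**Remark 4.** For odd $N$, the value $\lambda_N$ is attained by the symmetric quantizer of [13]. Hence, for odd $N$ and $r_a>r_b$, the necessity of (10) needs correction even within the class studied there. The last step of the proof in [13] orders the thresholds for odd and even $N$, and this order is reversed when $r_a>r_b$.

The proof of Theorem 3 rests on a linear recursion in two variables. Section 3.1 realizes the recursion by quantizers, and Section 3.2 shows that arbitrary cells cannot improve on it. Section 3.3 combines the two.

### 3.1 The quantizers attaining the limit

We first normalize the dynamics. For $C\subset\mathbb R$ and $u\in\mathbb R$,
$$
\mathcal AC+\mathcal Bu=\operatorname{sgn}(a^*)\,\bar a\,\big([r_a,1]C+[r_b,1]\tilde u\big),\qquad \tilde u:=\operatorname{sgn}(a^*b^*)\frac{|b^*|+\delta}{\bar a}\,u. \tag{11}
$$
Let $\hat r:=\max\{r_a,r_b\}$ and
$$
\mathcal K:=\{(x,z):\ z>0,\ (1+r_b)z\le x\le(1+\hat r)z\}.
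$$
Define the matrices
$$
A_{2m}:=\begin{bmatrix}c_m&r_b(1+\hat r)r^{m-1}\\ g_m&0\end{bmatrix},\qquad A_{2m+1}:=\begin{bmatrix}\lambda^\circ_{2m+1}&0\\ g_m&r^m\end{bmatrix}. \tag{12}
$$
In particular, $A_1$ is the identity. Let $v^\circ:=(1+r_b,1)$. Set $v^*:=(\lambda_N/g_m,1)$ if $N=2m$ and $r_a>r_b$, and set $v^*:=v^\circ$ otherwise.

**Lemma 5.** *For every $N\ge1$, we have $A_N\mathcal K\subset\mathcal K$, $v^*\in\mathcal K$, and $A_Nv^*=\lambda_Nv^*$. Also $\lambda_N^\circ\le\lambda_N<\lambda^\circ_{N+1}$, and the first inequality is strict if $N$ is even and $r_a>r_b$.*

**Proof.** Let $(x,z)\in\mathcal K$ and $(x',z'):=A_N(x,z)$. Clearly $z'>0$. Put $e:=(1+\hat r)z-x$, so that $0\le e\le(\hat r-r_b)z$. For $N=2m+1$,
$$
x'-(1+r_b)z'=r^m\{x-(1+r_b)z\},\qquad (1+\hat r)z'-x'=(\hat r-r_b)g_mx+r^me.
$$
For $N=2m$,
$$
x'-(1+r_b)z'=r_br^{m-1}e,\qquad (1+\hat r)z'-x'=(\hat r-r_b)g_mx-r_br^{m-1}e.
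$$
All four expressions are nonnegative, the last because $g_mx\ge z$. Thus $(x',z')\in\mathcal K$.

If $N$ is odd or $r_a\le r_b$, substitution gives $A_Nv^\circ=\lambda_N^\circ v^\circ$, and $\lambda_N^\circ<\lambda_{N+1}^\circ$ follows from (5). Suppose that $N=2m$ and $r_a>r_b$. Then $\lambda_N$ is the only positive root of
$$
\chi(\lambda):=\lambda^2-c_m\lambda-r_b(1+r_a)r^{m-1}g_m,
$$
which gives $A_Nv^*=\lambda_Nv^*$. Furthermore,
$$
\begin{aligned}
\chi\big((1+r_b)g_m\big)&=r_br^{m-1}g_m(r_b-r_a)<0,\\
\chi\big((1+r_a)g_m\big)&=(1+r_a)g_m^2(r_a-r_b)>0,\\
\chi(\lambda^\circ_{N+1})&=r_b(1+r_a)r^{m-1}(r_bg_m+r^m)>0.
\end{aligned}
$$
These signs give $v^*\in\mathcal K$ and $\lambda_N^\circ<\lambda_N<\lambda_{N+1}^\circ$. $\square$

The two variables describe two intervals. We say that $(I^0,I^1)$ is a *pair of type* $v=(x,z)\in\mathcal K$ if
$$
I^0=[-z,z],\qquad I^1=[-M,P],\qquad 0<M\le P,\qquad P+r_bM=x.
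$$
A set $C$ *can be steered into* $I$ if $[r_a,1]C+[r_b,1]\tilde u$ is contained in $I$ or in $-I$ for some $\tilde u$.

Given a pair of type $v$, let $\psi(h):=x+rh$. Its iterates are $\psi^j(h)=g_jx+r^jh$. This is the recursion that generates the cell boundaries in [13]. Define a new pair by
$$
\begin{array}{lll}
N=2m+1:&\hat I^0:=[-\psi^m(z),\psi^m(z)],&\hat I^1:=[-\psi^m(M),\psi^m(P)],\\[1mm]
N=2m,\ r_a\le r_b:&\hat I^0:=[-\psi^m(0),\psi^m(0)],&\hat I^1:=\hat I^0,\\[1mm]
N=2m,\ r_a>r_b:&\hat I^0:=[-\psi^m(0),\psi^m(0)],&\hat I^1:=[-\psi^{m-1}(z),\psi^m(z)].
\end{array} \tag{13}
$$

**Lemma 6.** *The pair $(\hat I^0,\hat I^1)$ is of type $A_Nv$. Each of its two intervals is a union of $N$ intervals, each of which can be steered into $I^0$ or $I^1$. Moreover, there is a pair of type $v^*$ for which $\hat I^j=\lambda_NI^j$, $j=0,1$.*

**Proof.** The type is obtained by inserting $\psi^j(h)=g_jx+r^jh$ in (13). For instance, in the last line,
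$$
\psi^m(z)+r_b\psi^{m-1}(z)=c_mx+r_b(1+r_a)r^{m-1}z.
$$
In the second line one uses $x=(1+r_b)z$, which holds throughout $\mathcal K$ when $r_a\le r_b$.

If $h\ge0$ and $(1-r)h<x$, then $\psi(h)>h$ and $(1-r)\psi(h)<x$. Since $0,z,M,P$ are all smaller than $x$, their iterates under $\psi$ increase. For such an iterate $h$, consider the cell $[h,\psi(h)]$ and the input $\tilde u=-(\psi(h)-P)/r_b$. This input is negative, because $\psi(h)\ge x>P$. The image of the cell is therefore
$$
[\,r_ah+\tilde u,\ \psi(h)+r_b\tilde u\,]=[\,(P-x)/r_b,\ P\,]=I^1.
$$
The opposite input sends the reflected cell onto $-I^1$. Also, $I^0$ and $I^1$ contain zero, so $\tilde u=0$ maps each of them onto itself.

It remains to count cells. For $N=2m+1$, the interval $\hat I^j$ consists of $I^j$ and $m$ cells on either side. For $N=2m$, the interval $\hat I^0$ consists of $m$ cells on either side of zero. The asymmetric interval in the last line of (13) consists of $I^0$, $m$ cells on its right, and $m-1$ cells on its left.

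For the final claim, take $I^0=I^1=[-1,1]$ if $N$ is odd or $r_a\le r_b$. In the other case, (13) depends on $v$ alone. Evaluate it at $v^*$ and put $I^j:=\hat I^j/\lambda_N$. By Lemma 5 this pair is of type $v^*$. $\square$

In the one-bit example above, $I^0=[-1,1]$ and $I^1\approx[-0.618,\,1.309]$. The range $I^0$ is cut at $0$, and the range $I^1$ is cut at about $0.618$. The central cell of $I^1$ receives no input and leads back to a symmetric range. The other cells receive less input than centering would require. This reduces the actuator error and leads to an asymmetric range.

### 3.2 A lower bound on the expansion rate for arbitrary cells

For a nonempty compact set $S\subset\mathbb R$, write
$$
P(S):=\max S,\qquad M(S):=-\min S,\qquad G(S):=P(S)+M(S)-\mu(S).
$$
Either $P(S)$ or $M(S)$ may be negative. The number $G(S)\ge0$ is the total length of the gaps of $S$. For $v=(x,z)\in\mathcal K$, let
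$$
\Psi_t(S):=P(S)+tM(S)-r_bG(S),\qquad f_v(t):=\max\{x,(1+t)z\}.
$$
By the definition of $\mathcal K$,
$$
f_v(t)=x\ \ \text{for }t\le r_b,\qquad f_v(t)=(1+t)z\ \ \text{for }t\ge\hat r,\qquad f_v(r_a)=(1+\hat r)z. \tag{14}
$$
We measure the size of $S$ by
$$
\Phi_v(S):=\max_{t\in\{r_b,\hat r,1\}}\frac{\max\{\Psi_t(S),\Psi_t(-S)\}}{f_v(t)}.
$$
This quantity is nonnegative, since $\Psi_1\ge0$. It satisfies $\Phi_v(cS)=|c|\Phi_v(S)$ for real $c$, and $\Phi_{cv}=\Phi_v/c$ for $c>0$. Moreover,
$$
\Phi_v(S)\le\frac{\|S\|}{z},\qquad \Phi_v(Y_0)\ge\frac{\mu(Y_0)}{2z}. \tag{15}
$$
The first inequality follows from $\Psi_t(\pm S)\le(1+t)\|S\|$, and the second from the choice $t=1$.

**Lemma 7.** *Let $S=C_1\cup\dots\cup C_N$, where the $C_i$ are arbitrary nonempty compact subsets of $\mathbb R$. For all real $u^{(1)},\dots,u^{(N)}$ and all $v\in\mathcal K$,*
$$
\max_i\ \Phi_v\big(\mathcal AC_i+\mathcal Bu^{(i)}\big)\ \ge\ \bar a\,\Phi_{A_Nv}(S). \tag{16}
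$$

**Proof.** Put $T_i:=[r_a,1]C_i+[r_b,1]\tilde u^{(i)}$. By (11) and homogeneity, it suffices to assume $\Phi_v(T_i)\le1$ for all $i$ and to prove $\Phi_{A_Nv}(S)\le1$.

We use the set of weights $\Lambda:=\{r,r_a,r_b,1\}$, which is invariant under $t\mapsto r/t$. We also use the auxiliary functional
$$
J_t(C):=P(C)+tM(C)-rG(C)=(1-r)P(C)+(t-r)M(C)+r\mu(C). \tag{17}
$$

*Step 1: a bound for each cell.* We show that
$$
J_t(\pm C_i)\le f_v(t)\qquad\text{for all }t\in\Lambda. \tag{18}
$$
Drop the index $i$ and let $D:=[r_a,1]C$. Then
$$
P(D)=\max\{P(C),r_aP(C)\},\qquad M(D)=\max\{M(C),r_aM(C)\}.
$$
The set $D$ contains $r_aC$. It also contains the segments $[r_a,1]\max C$ and $[r_a,1]\min C$, which cover the part of the convex hull of $D$ lying outside the convex hull of $r_aC$. Hence $G(D)\le r_aG(C)$.

Adding an interval $[\alpha,\beta]$ to $D$ does not increase $G$. Indeed, the sum contains both $D+\alpha$ and $[P(D)+\alpha,P(D)+\beta]$. So $G(T)\le G(D)$. In passing from $D$ to $T$, the quantity $P+tM$ changes by $(1-tr_b)\tilde u$ if $\tilde u\ge0$, and by $(t-r_b)|\tilde u|$ if $\tilde u<0$. Both changes are nonnegative for $t\in[r_b,1]$. For these $t$ we obtain
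$$
\Psi_t(T)\ge P(C)+t\max\{M(C),r_aM(C)\}-rG(C). \tag{19}
$$
This gives $J_t(C)\le\Psi_t(T)\le f_v(t)$ for $t\in\{r_b,\hat r,1\}$.

Any other $t\in\Lambda$ lies in $[r,r_b]$, and then $tM(C)\le r_b\max\{M(C),r_aM(C)\}$. Applying (19) with the weight $r_b$ yields $J_t(C)\le\Psi_{r_b}(T)\le x=f_v(t)$. The same argument for $-C$ and $-T$ completes (18).

*Step 2: a recursion for the bounds.* Define functions on $\Lambda$ by
$$
F_1:=f_v,\qquad F_n(t):=x+tF_{n-1}(r/t)\quad(n\ge2). \tag{20}
$$
For $n\ge3$ this gives $F_n(t)=(1+t)x+rF_{n-2}(t)$. Consequently,
$$
\begin{aligned}
F_{2m+1}(t)&=(1+t)g_mx+r^mf_v(t),\\
F_{2m}(t)&=(1+t)g_mx+r^{m-1}t\,\{f_v(r/t)-x\}.
\end{aligned}
$$
Let $(x_n,z_n):=A_nv$, so that $z_{2m+1}=g_mx+r^mz$ and $z_{2m}=g_mx$. Using $f_v(t)\ge(1+t)z$, $f_v\ge x$, and $x\ge z$, we get
$$
F_n(t)\ge(1+t)z_n\quad(t\in\Lambda),\qquad z_n\ge z. \tag{21}
$$
Using (14), and the fact that $r/t\le r_b$ for $t\ge\hat r$, we also get
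$$
F_n(r_b)=x_n,\qquad F_n(\hat r)=(1+\hat r)z_n,\qquad F_n(1)=2z_n. \tag{22}
$$
Since $A_nv\in\mathcal K$, (22) says that $F_n=f_{A_nv}$ on $\{r_b,\hat r,1\}$.

*Step 3: a bound for unions.* We claim that every union $W$ of $n$ of the cells satisfies
$$
J_t(\pm W)\le F_n(t)\qquad\text{for all }t\in\Lambda. \tag{23}
$$
We argue by induction on $n$. The case $n=1$ is (18). Let $n\ge2$. Since (18) and the induction hypothesis hold for both signs, it is enough to bound $J_t(W)$.

Let $C$ be one of the $n$ cells that contains $\max W$, and let $W'$ be the union of the other $n-1$. Then $P(W)=P(C)$ and $\mu(W)\le\mu(C)+\mu(W')$. There are two cases.

(i) $\min W\in W'$. Here $M(W)=M(W')$, and (17) gives
$$
\begin{aligned}
J_t(W)&\le J_r(C)+(t-r)M(W')+r\mu(W')\\
&=J_r(C)+tM(W')+rP(W')-rG(W')\\
&\le J_r(C)+t\,J_{r/t}(-W')\\
&\le x+tF_{n-1}(r/t)=F_n(t).
\end{aligned}
$$
The third line uses $t\le1$ and $G(W')\ge0$. The fourth uses (18), $f_v(r)=x$, and the induction hypothesis.

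(ii) $\min W\in C$. Now $C$ has the same extreme points as $W$, so (17) gives $J_t(W)\le J_t(C)+r\mu(W')$. By the induction hypothesis and (22),
$$
\mu(W')\le J_1(W')\le2z_{n-1}.
$$
Since $(1+r)z\le x$ and $t\ge r$, we also have
$$
J_t(C)\le f_v(t)\le x+(t-r)z\le x+(t-r)z_{n-1}.
$$
Combining these bounds and applying (21), we find
$$
J_t(W)\le x+t(1+r/t)z_{n-1}\le x+tF_{n-1}(r/t)=F_n(t).
$$
This proves (23).

Finally, $r\le r_b$ implies $\Psi_t\le J_t$. By (22) and (23), $\Psi_t(\pm S)\le f_{A_Nv}(t)$ for $t\in\{r_b,\hat r,1\}$. That is, $\Phi_{A_Nv}(S)\le1$. $\square$

### 3.3 Derivation of the condition in Theorem 3

Let $\eta_k:=\bar a\lambda_N^{-\gamma_k}$, so that $\eta_0\cdots\eta_{k-1}=\bar a^k\lambda_N^{-n_k}$. We first evaluate the second moments of these products by the standard Markov chain calculation; compare [3, 4]. With $w:=\bar a/\lambda_N$, put
$$
H:=\begin{bmatrix}\bar a^2&0\\0&w^2\end{bmatrix}\begin{bmatrix}1-q&q\\p&1-p\end{bmatrix},
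$$
with rows and columns indexed by $0,1$. The Markov property gives $\mathrm E[\eta_l^2\cdots\eta_{k-1}^2\mid\gamma_l=i]=(H^{k-l}\mathbf 1)_i$, where $\mathbf 1$ is the vector of ones. Comparing $\mathbf 1$ with a positive Perron eigenvector of $H$, we obtain constants $\kappa_1,\kappa_2>0$ such that
$$
\kappa_1\,\rho(H)^{k-l}\le \mathrm E[\eta_l^2\cdots\eta_{k-1}^2]\le\kappa_2\,\rho(H)^{k-l},\qquad 0\le l\le k. \tag{24}
$$
Since $H$ is nonnegative, $\rho(H)<1$ holds exactly when the leading principal minors of $I-H$ are positive, that is,
$$
1-(1-q)\bar a^2>0,\qquad \{1-(1-q)\bar a^2\}\{1-(1-p)w^2\}>pq\,\bar a^2w^2.
$$
Given the first inequality, the second is equivalent to $w^2\nu^2<1$. Hence (7) is equivalent to $\rho(H)<1$.

**Proof of Theorem 3.** (Necessity) Fix a causal scheme and a loss sequence. We choose the received values one at a time. Suppose that those before time $k$ have been chosen and are produced by at least one admissible trajectory. Let $S_k$ be the closure of the set of values of $y_k$ on all such trajectories. Then $S_k$ is compact, $S_0=Y_0$, and $\|S_k\|\le\bar y_k$.

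For each value $i$ that can be received next, let $C_i$ be the closure of the set of values of $y_k$ on those of the trajectories that also produce $i$. The sets $C_i$ have union $S_k$. The value $i$ determines the input $u^{(i)}$. The symbol $s_k$ does not depend on $(a_k,b_k)$, and these coefficients range over all of $\mathcal A\times\mathcal B$ whatever the past has been. By continuity and compactness, choosing $i$ therefore gives
$$
S_{k+1}=\mathcal AC_i+\mathcal Bu^{(i)}.
$$

Suppose that at most $n$ values can be received at time $k$, and let $v\in\mathcal K$. Apply Lemma 7, repeating a cell if there are fewer than $n$. It provides a choice of $i$ with
$$
\Phi_v(S_{k+1})\ge\bar a\,\Phi_{A_nv}(S_k). \tag{25}
$$
Take $v=v^*$, with $n=N$ if $\gamma_k=1$ and $n=1$ if $\gamma_k=0$. By Lemma 5,
$$
\Phi_{v^*}(S_{k+1})\ge\eta_k\,\Phi_{v^*}(S_k). \tag{26}
$$
Iterating (26) and using (15) proves (8). By (8) and (24), stabilizability requires $\rho(H)<1$, which is (7).

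(Sufficiency) Take the pair $(I^0,I^1)$ of type $v^*$ from the last claim of Lemma 6. The encoder and the controller keep a mode $j_k\in\{0,1\}$ and a signed scale $\sigma_k\ne0$ such that
$$
y_k\in\sigma_kI^{j_k}=(\sigma_k/\lambda_N)\,\hat I^{j_k}.
$$
They start with $j_0=0$ and $\sigma_0=\|Y_0\|$. The encoder scales the $N$ cells of Lemma 6 by $\sigma_k/\lambda_N$ and sends the index of a cell containing $y_k$.

If the packet arrives, the controller applies the input belonging to that cell, scaled by the same factor. By (11), we then have $y_{k+1}\in\sigma_{k+1}I^{j_{k+1}}$, where $|\sigma_{k+1}|=\bar a|\sigma_k|/\lambda_N$. The new sign and mode are determined by the cell.

If the packet is lost, the controller applies $u_k=0$. Since $0\in I^{j_k}$, the inclusion continues to hold with $j_{k+1}=j_k$ and $\sigma_{k+1}=\operatorname{sgn}(a^*)\bar a\sigma_k$. In both cases the acknowledgment lets the encoder make the same update.

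Thus $|\sigma_{k+1}|=\eta_k|\sigma_k|$. Both $I^0$ and $I^1$ lie in $[-2,2]$, because $z=1$ and $M\le P<x\le2$ for $v^*=(x,z)$. This proves (9). Under (7), the bounds (9) and (24) give $\mathrm E[\bar y_k^2]\to0$. $\square$

The same condition governs stability under bounded disturbances.

**Corollary 8.** *In the setting of Theorem 3, add to (1) an arbitrary disturbance $d_k\in[-d,d]$, where $d>0$ is known. Include the disturbances in the supremum that defines $\bar y_k$. Then some causal scheme achieves $\sup_k\mathrm E[\bar y_k^2]<\infty$ if and only if (7) holds.*

**Proof.** Adding $[-d,d]$ to a set increases $P$ and $M$ by $d$ and does not increase $G$. Since $f_{v^*}\le2$ on $[0,1]$, the right-hand side of (26) gains the term $d/2$. Hence
$$
\mathrm E[\bar y_k^2]\ge\frac{d^2}{4}\sum_{l=1}^k\mathrm E[\eta_l^2\cdots\eta_{k-1}^2].
$$
By (24), this is unbounded if $\rho(H)\ge1$.

Conversely, use the scheme above with $|\sigma_{k+1}|=\eta_k|\sigma_k|+d/\min\{1,M(I^1)\}$. This preserves $y_k\in\sigma_kI^{j_k}$. If $\rho(H)<1$, Minkowski's inequality and (24) show that $\mathrm E[\sigma_k^2]$ is bounded. $\square$

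## 4 Time-varying data rate case

Lemmas 6 and 7 concern a single step, so they also apply when the alphabet changes. Suppose now that at time $k$ the channel delivers one of $N_k\ge1$ symbols without error. The value $N_k=1$ represents an outage, and (6) gives $\lambda_1=1$. Both ends know $N_0,\dots,N_k$ at time $k$. The worst-case output $\bar y_k$ is defined for each sequence of alphabet sizes.

**Theorem 9.** *Consider the plant (1) under (2), with $Y_0=[-Y,Y]$.*

*(a) Suppose that $N_0,\dots,N_{T-1}$ are prescribed in advance. Let $B:=A_{N_0}A_{N_1}\cdots A_{N_{T-1}}$ and $(x,z):=Bv^\circ$. Then the minimum of $\bar y_T$ over all causal schemes is attained and equals*
$$
\bar a^{\,T}\,Y/z. \tag{27}
$$
*If this schedule is repeated periodically, then $\bar y_k\to0$ is achievable if and only if $\rho(B)>\bar a^{\,T}$.*

*(b) Suppose that $\{N_k\}$ is an irreducible Markov chain on $\{N^{(1)},\dots,N^{(L)}\}$ with transition matrix $\Pi$. Assume that $r_a\le r_b$ or that every $N^{(i)}$ is odd. Then the system is stabilizable if and only if*
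$$
\bar a^2\,\rho\Big(\operatorname{diag}\big(\lambda_{N^{(1)}}^{-2},\dots,\lambda_{N^{(L)}}^{-2}\big)\,\Pi\Big)<1. \tag{28}
$$

The proof is in the Appendix. Part (a) shows that the matrices (12) describe the optimal transient as well as the optimal asymptotic rate. Part (b) includes every plant satisfying (2) with a known input coefficient. For a fully known plant, (28) reduces to the scalar condition of [4].

**Remark 10.** The additional assumption in (b) makes $v^\circ$ a common eigenvector of the matrices involved. Without it, the best asymmetry of the next range may depend on alphabet sizes that have not yet been observed. We do not determine the threshold for such Markovian rates, apart from the packet loss model of Theorem 3.

## 5 Conclusion

For scalar plants with time-varying interval coefficients of fixed signs, we have found the exact condition for worst-case mean square stabilization over a Markovian erasure channel with acknowledgments. The converse covers every causal scheme, and two interval quantizers suffice to attain it. The symmetric quantizers of Okano and Ishii fall short of the limit exactly when the alphabet size is even and the input coefficient has the larger relative uncertainty. The covering argument relies on the order of the real line, and we make no claim for plants of higher order.

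## A Proof of Theorem 9

(a) Put $v_T:=v^\circ$ and $v_k:=A_{N_k}v_{k+1}$ for $k=T-1,\dots,0$. These vectors lie in $\mathcal K$, and $v_0=(x,z)$. Given any scheme, choose the received value at time $k$ by (25), with $v=v_{k+1}$ and $n=N_k$. Together with (15), this gives
$$
\bar y_T\ge\Phi_{v_T}(S_T)\ge\bar a^{\,T}\Phi_{v_0}(Y_0)\ge\bar a^{\,T}Y/z.
$$

For attainment, start with $I_T^0=I_T^1=[-1,1]$ and apply Lemma 6 backward in time. This produces pairs $(I_k^0,I_k^1)$ of type $v_k$, with $Y_0=(Y/z)I_0^0$. Using the corresponding cells and inputs keeps $y_k$ in one of the intervals $\pm\bar a^k(Y/z)I_k^j$, and both ends know which one. At time $T$ this gives (27).

For the periodic schedule, note that $B$ induces a continuous map of the interval $[1+r_b,1+\hat r]$ of ratios $x/z$ into itself. A fixed point of this map gives a positive eigenvector of $B$, whose eigenvalue must be $\rho(B)$. Comparing $v^\circ$ with this eigenvector shows that the second entry of $B^nv^\circ$ lies between two positive constant multiples of $\rho(B)^n$.

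Now apply (27) over $n$ periods. If $\rho(B)\le\bar a^{\,T}$, then $\bar y_{nT}$ is bounded away from zero for every scheme. If $\rho(B)>\bar a^{\,T}$, then for some $n$ the optimal scheme maps $[-Y,Y]$ into $\theta[-Y,Y]$ with $\theta<1$. Repeating it with rescaling gives $\bar y_k\to0$, because the outputs within each block are bounded by a fixed multiple of the scale of that block.

(b) Under the stated assumption, Lemma 5 gives $A_{N^{(i)}}v^\circ=\lambda_{N^{(i)}}v^\circ$ for every $i$. Let $\eta_k:=\bar a/\lambda_{N_k}$. By (25) and (15), every scheme satisfies $\bar y_k\ge Y\eta_0\cdots\eta_{k-1}$ for every realization of the rates.

The pair $I^0=I^1=[-1,1]$ satisfies the last claim of Lemma 6 for all the $N^{(i)}$ at once. Hence the scheme of Section 3.3, with the partition selected according to the current value $N_k$, attains this lower bound. The matrix in (28) is nonnegative and irreducible, so it has a positive Perron eigenvector. The argument for (24) then shows that $\mathrm E[\eta_0^2\cdots\eta_{k-1}^2]\to0$ if and only if (28) holds. $\square$
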